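# Nonelitist Local Selection Under Noise—Convergence Analysis and the Error Threshold of Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an asynchronous nonelitist evolutionary algorithm in which $N$ processors hold binary tournaments with their neighbors. Fitness is noisy: a satisfactory individual is only guaranteed to beat an unsatisfactory one with probability $(1+\delta)/2$. Each processor applies variation at rate $u$. For every finite connected vertex-transitive graph, with $\delta\le1/8$ and $\delta N$ above an absolute constant, we determine the worst-case error threshold $u_*$ from the Laplacian spectrum, up to absolute constant factors. Below a constant multiple of $u_*$, a satisfactory population retains a satisfactory individual for time $e^{\Omega(\delta N)}/u$. Above $u_*$, it can lose them all in time $O(\ln N)/u$. For strings of length $L$, and mutation giving every nonzero mask probability $\Omega(2^{-L})$, the conditions $u\lesssim u_*$ and $N\gtrsim L/\delta$ are necessary and sufficient for a small worst-case stationary error. The positive results hold on arbitrary networks with symmetric rates, under a condition on the Green function and the minimum cut. They rest on a Lyapunov function defined by a time-dependent reaction–diffusion equation.**

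***Index Terms*—Biased voter model, error threshold, Laplacian spectrum, local selection, noisy fitness, population size.**

## I. Introduction

Evolutionary algorithms are often run on many processors, with fitness values that are only estimates. Both circumstances speak against elitism. Finding the best individual takes global communication, and the individual that appears best may owe its rank to noise.

Leung, Duan, Xu, and Wong [1] raised both points in their convergence theory of nonelitist algorithms. Their framework includes tournaments among adjacent individuals. For several genetic algorithms (GAs), it leads to the condition $N>L$ between population size and encoding length. They proposed noisy fitness as a further application. Their convergence conditions, however, force the selection intensity to tend to one, and so do not cover selection that keeps making mistakes. This leaves a basic question: how much variation can local, error-prone selection withstand, how many individuals does it need, and how do both depend on the network?

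Three lines of later work bear on this question.

The first concerns a single well-mixed population. Cerf [2], [3] obtained error thresholds and population sizes for exact fitness. Level-based analysis [4] gives running times for nonelitist algorithms, and Dang and Lehre [5] and Lehre and Qin [6] applied it to noisy tournaments. These methods use the fact that all offspring are sampled from a common distribution, which fails under local selection.

The second treats networks with exact comparisons. Lässig and Sudholt [7] bounded the running times of elitist parallel algorithms. Without elitism, the corresponding particle system is the contact process, whose lifetime on general graphs was studied in [8] and [9]. Those proofs pass to a spanning tree, since deleting a link can only shorten the lifetime. Under noise this reduction is unavailable, because links also spread inferior individuals.

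The third concerns the biased voter model [10] on lattices. With a small bias $\delta$, its effective selection rate has order $\delta^2$, $\delta/\ln(1/\delta)$, and $\delta$ in dimensions one, two, and at least three [11]. Survival under an additional killing rate is addressed by the perturbation theory of [12] in dimensions at least three and by the scaling limit of [13] in dimension one. See also the physics analysis in [14]. These arguments depend on lattice geometry.

The present paper treats locality and noise together. Its main points are the following.

- On a connected vertex-transitive graph, with $\delta\le1/8$ and $\delta N$ large, the worst-case error threshold lies within absolute constant factors of the root $u_*$ of
$$\frac1N\sum_{i=1}^N\frac{u_*}{u_*+\lambda_i}=4\delta. \tag{1}$$
Here the $\lambda_i$ are the eigenvalues of the normalized Laplacian. The constants do not depend on degree, size, or geometry.
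- For GAs whose mutation has a uniform component, the required population size has order $L/\delta$. Up to constants, the network affects the permissible mutation rate but not this size.
- On every network whose cuts all have total rate at least one, a sufficiently small variation rate of order $\delta^2$ is safe once $\delta N$ is large. The ring shows that this order cannot be improved.

To our knowledge, a threshold formula of this generality is new. The proof constructs one explicit Lyapunov function and needs no block construction. In this respect it follows the spirit of Holley and Liggett [15], although the function is different.

Section II defines the algorithm and the network parameters. Section III proves the general convergence theorems and their converses. Section IV specializes them to vertex-transitive networks and to GAs. Section V concludes the paper.

## II. The Local Tournament Algorithm

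### A. Noisy Optimization Problem

Let $\Omega$ be a finite search space. A comparison of $\omega,\omega'\in\Omega$ is won by $\omega$ with probability $\pi(\omega,\omega')=1-\pi(\omega',\omega)$, independently of earlier comparisons.

*Definition 2.1 (Margin):* A nonempty set $B\subset\Omega$ has margin $\delta\in(0,1]$ if $\pi(\omega,\omega')\ge(1+\delta)/2$ for all $\omega\in B$ and $\omega'\notin B$.

For example, let $B$ be a satisfactory set in the sense of [1], whose members exceed all other individuals in fitness by at least $\Delta$. Under additive Gaussian noise of standard deviation $\eta\ge\Delta$, it has margin $\operatorname{erf}(\Delta/(2\eta))$, which is of order $\Delta/\eta$.

### B. The Algorithm

A *network* is a set $V$ of $N\ge2$ processors with symmetric rates $r_{xy}=r_{yx}\ge0$ and $r_{xx}=0$, whose positive rates form a connected graph. A population is an element $X\in\Omega^V$.

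*Definition 2.2 (Local Tournament Algorithm):* The population $X(t)$ is the continuous-time Markov chain with the following transitions.

1) *Selection.* For each ordered pair $(x,y)$, at rate $2r_{xy}$, processor $x$ compares $X_x$ with $X_y$ once and keeps the winner.
2) *Evolution.* At rate $u>0$, each processor $x$ replaces its individual by a sample from a distribution $M_x(X,\cdot)$.

Since $M_x$ may depend on the population, it covers crossover as well as mutation. We write $\mathcal A$ for the generator of the chain.

Given $B$, let $\rho_x=\mathbf 1\{X_x\in B\}$, $|\rho|=\sum_x\rho_x$, and $\bar\rho=|\rho|/N$. In analogy with [1], the *aggregating rate* is
$$\alpha=\min\{M_x(X,B):X_x\notin B\}.$$
The *error* of a stationary distribution is $\mathrm{err}=E[1-\bar\rho]$. It is the probability that a randomly chosen processor holds an unsatisfactory individual.

For the converse results we single out the least favorable instances.

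*Definition 2.3 (Extremal Instance):* An instance is extremal, with margin $\delta<1$ and return bound $\beta\in[0,1]$, if

1) equality holds throughout Definition 2.1;
2) $M_x(X,B)=0$ when $X_x\in B$, and $M_x(X,B)\le\beta$ otherwise.

### C. Characteristic Parameters of the Network

The Laplacian is $(\mathcal Lf)(x)=\sum_yr_{xy}(f(x)-f(y))$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Inner products use counting measure, and $\mathcal E(f)=\langle f,\mathcal Lf\rangle$.

Let $p_\tau(x,y)$ be the entries of $e^{-\tau\mathcal L}$, and put $p^*(\tau)=\max_xp_\tau(x,x)$. Positive definiteness gives $p_\tau(x,y)\le p^*(\tau)$. The matrix $K_s=(s+\mathcal L)^{-1}$ has nonnegative entries and row sums $1/s$.

Let $\kappa$ be the minimum of $\sum_{x\in S,y\notin S}r_{xy}$ over nonempty proper subsets $S$ of $V$. Define
$$G^+(s)=\int_0^\infty e^{-s\tau}p^*(\tau)\,d\tau,\qquad G^-(s)=\min_xK_s(x,x),\qquad R(s)=G^+(s)+\frac1\kappa .$$

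*Definition 2.4 (Admissible Rate):* A number $m>0$ is $\delta$-admissible if
$$mR(m)\le10^{-7}\delta. \tag{2}$$

Since $p^*\ge1/N$, condition (2) implies $\delta N\ge10^7$. No attempt is made to optimize constants.

## III. Convergence Analysis

In Sections III-A to III-C, $B$ has margin $\delta$, the rate $m$ is $\delta$-admissible, and $\varepsilon=\delta/110$.

### A. The Lyapunov Function

The first lemma shows that return probabilities decay at least as fast as on a line beyond any given time scale. Universal bounds of order $\tau^{-1/2}$ are well known (see [16]), but we need one that retains the Green function at the starting scale. The proof uses the standard device of slicing a function into bands [17].

*Lemma 3.1:* For $s>0$ and $\tau\ge1/s$,
$$p^*(\tau)\le\frac1N+144R(s)\sqrt{s/\tau}. \tag{3}$$
Moreover, with $T=6/\lambda_2$,
$$\int_0^Ts(1+s\tau)^{-3/4}p^*(\tau)\,d\tau\le3715\,sR(s). \tag{4}$$

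*Proof:* Write $R=R(s)$. We first show that every $f$ with sum zero and every integer $n\ge1$ satisfy
$$\|f\|_\infty^2\le R\Big(64n\,\mathcal E(f)+\frac{16s}{n}\|f\|_2^2\Big). \tag{5}$$
We may assume $\max f=\|f\|_\infty=1$. Put $h=1/(4n)$ and divide $(1/2,1)$ into $n$ open bands of width $2h$, with centers $c_i$. Let $f_i$ be $f$ truncated to $[c_i-h,c_i+h]$, and let $N_i$ count the vertices at which $f$ lies in band $i$. Then
$$\sum_i\mathcal E(f_i)\le\mathcal E(f),\qquad\sum_iN_i\le4\|f\|_2^2 .$$

Suppose that $|f(x)-c_i|\le h/2$ for some $x$, and put $g_i=h-|f_i-c_i|$. The Cauchy–Schwarz inequality gives
$$h^2/4\le g_i(x)^2\le K_s(x,x)\langle g_i,(s+\mathcal L)g_i\rangle\le G^+(s)\big(\mathcal E(f_i)+sh^2N_i\big).$$
If there is no such $x$, then $f_i$ changes by at least $h$ on each link leaving the nonempty proper set $\{f>c_i\}$. Hence $\mathcal E(f_i)\ge\kappa h^2$. In both cases $h^2/4\le R(\mathcal E(f_i)+sh^2N_i)$. Summing over $i$ proves (5).

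Now take $n=\lceil\sqrt{s\tau}\,\rceil$ and $f=p_\tau(x,\cdot)-1/N$. The spectral expansion gives $\|f\|_2^2\le f(x)$ and $\mathcal E(f)\le f(x)/\tau$. Thus (5) yields (3).

If also $\tau\le T$, apply (5) to a unit eigenvector for $\lambda_2\le6/\tau$. Its squared maximum norm is at least $1/N$, so $1/N\le784R\sqrt{s/\tau}$. Therefore $p^*(\tau)\le928R\sqrt{s/\tau}$ for $1/s\le\tau\le T$.

This range contributes at most $928sR\int_1^\infty z^{-5/4}dz=3712sR$ to (4). The range $\tau\le1/s$ contributes at most $e\,sG^+(s)$. □

The next lemma says that, for functions of small curvature, the selection bias outweighs the randomness of the tournaments. Put
$$\Gamma_x=\sum_yr_{xy}|\rho_x-\rho_y|,\qquad\iota_x=u(1-\rho_x)M_x(X,B).$$

*Lemma 3.2:* Let $H\in C^2([0,1]^V)$ satisfy $\partial_xH\ge0$ and $\partial_x^2H\ge-\delta\,\partial_xH$ for all $x$. Then, at every population,
$$\mathcal AH(\rho)\ge\big\langle\nabla H(\rho),\,-\mathcal L\rho-2u\rho+\iota/2\big\rangle .$$

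*Proof:* The function $e^{\delta\rho_x}\partial_xH$ is nondecreasing in $\rho_x$.

If $\rho_x=0$, then $-\mathcal L\rho(x)=\Gamma_x$, and $\rho_x$ flips at rate at least $(1+\delta)\Gamma_x+\iota_x$. The flip increases $H$ by at least
$$\frac{1-e^{-\delta}}{\delta}\,\partial_xH(\rho)\ge\frac{\partial_xH(\rho)}{1+\delta}.$$

If $\rho_x=1$, then $-\mathcal L\rho(x)=-\Gamma_x$, and $\rho_x$ flips at rate at most $(1-\delta)\Gamma_x+u$. The flip decreases $H$ by at most $b\,\partial_xH(\rho)$, where $b=(e^\delta-1)/\delta$. Here $b\le2$ and $(1-\delta)b\le1$. Summing over $x$ gives the claim. □

We now construct the Lyapunov function. For a scale parameter $\tau\ge0$, put $\sigma=1+m\tau$ and
$$a_\tau=m\sigma^{-5/4},\qquad k_\tau=2\sigma^{1/4},\qquad v_\tau=2u\sigma^{-2},\qquad\chi_\tau(z)=a_\tau z\,(1-z^{k_\tau}).$$
For $\rho\in[0,1]^V$, let $f_\tau$ solve
$$\partial_\tau f_\tau=-\mathcal Lf_\tau+\chi_\tau(f_\tau),\qquad f_0=\rho, \tag{6}$$
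where $\chi_\tau$ acts coordinatewise. The solution stays in $[0,1]^V$ and is twice continuously differentiable in $\rho$. Define
$$\Phi_\tau(\rho)=\sum_xf_\tau(x),\qquad\Phi=\Phi_T,\qquad\varphi=\Phi/N .$$
Note that $\Phi_\tau(\mathbf 0)=0$, $\Phi_\tau(\mathbf 1)=N$, and $\partial_\tau\Phi_\tau=\sum_x\chi_\tau(f_\tau(x))\ge0$.

*Lemma 3.3:* Let $u\le m/10$ and $0\le\tau\le T$.

a) On $[0,1]^V$,
$$|\rho|\le\Phi_\tau\le e^4|\rho|,\qquad0\le\partial_y\Phi_\tau\le e^4,\qquad\partial_y^2\Phi_\tau\ge-\tfrac\delta2\,\partial_y\Phi_\tau .$$

b) For $\rho,\tilde\rho\in[0,1]^V$,
$$\langle\nabla\Phi_\tau(\rho),\tilde\rho-\rho\rangle\ge\Phi_\tau(\tilde\rho)-\Phi_\tau(\rho).$$

c) For $\rho\in\{0,1\}^V$,
$$\langle\nabla\Phi_\tau(\rho),-\mathcal L\rho-2u\rho\rangle\ge\partial_\tau\Phi_\tau-v_\tau\Phi_\tau .$$

d) For $\rho\in\{0,1\}^V$,
$$\partial_\tau\Phi_\tau\big|_{\tau=T}\ge a_TN\big[\varphi(1-\varphi)-e^{-4}\bar\rho(1-\bar\rho)\big].$$

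*Proof:* Primes on $\chi_\tau$ denote derivatives in $z$. On $[0,1]$ we have
$$\chi_\tau'\le a_\tau,\qquad-6m\sigma^{-3/4}\le\chi_\tau''\le0,\qquad\int_0^\infty a_\tau\,d\tau=4 .$$
Let $\mathcal D=\partial_\tau+\mathcal L-\chi_\tau'(f_\tau)$ be the linearization of (6). The off-diagonal entries of $-\mathcal L$ are nonnegative, so the maximum principle holds: $w_0\ge0$ and $\mathcal Dw\ge0$ imply $w\ge0$. Let $J_\tau[h]$ be the derivative of $f_\tau$ with respect to $\rho$ in direction $h$. It satisfies $\mathcal DJ[h]=0$ and $J_0[h]=h$.

a) Put $j=\partial f/\partial\rho_y$. The maximum principle gives
$$0\le j_\tau\le\exp\Big(\int_0^\tau a_r\,dr\Big)p_\tau(\cdot,y)\le e^4p_\tau(\cdot,y).$$
Summing over $V$ gives $0\le\partial_y\Phi_\tau\le e^4$, and hence $\Phi_\tau\le e^4|\rho|$. Also $\Phi_\tau\ge\Phi_0=|\rho|$.

The second derivative $i=\partial^2f/\partial\rho_y^2$ satisfies $i_0=0$ and $\mathcal Di=\chi_\tau''(f_\tau)j^2$. Set
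$$q(\tau)=6e^4\int_0^\tau m(1+mr)^{-3/4}p^*(r)\,dr .$$
Then $\mathcal D(i+qj)\ge0$, so $i\ge-qj$. By (2) and (4), $q(T)\le\delta/2$. Summing over $V$ completes a).

b) Let $\tilde f$ be the solution starting from $\tilde\rho$. By concavity,
$$\mathcal D(\tilde f-f)=\chi_\tau(\tilde f)-\chi_\tau(f)-\chi_\tau'(f)(\tilde f-f)\le0 .$$
Hence $J[\tilde\rho-\rho]\ge\tilde f-f$. Sum over $V$.

c) Put
$$w_\tau=J_\tau[-\mathcal L\rho-2u\rho]-\partial_\tau f_\tau+v_\tau f_\tau .$$
Since $\rho$ is binary, $\chi_0(\rho)=0$, and therefore $w_0=0$.

Equation (6) gives $\mathcal D(\partial_\tau f)=(\partial_\tau\chi_\tau)(f)$ and $\mathcal Df=\chi_\tau(f)-f\chi_\tau'(f)$. At a vertex where $f_\tau=z$, write $\zeta=z^{k_\tau}$. Using $a_\tau k_\tau=2m/\sigma$, we obtain
$$\begin{aligned}\mathcal Dw&=-\partial_\tau\chi_\tau(z)+(\partial_\tau v_\tau)z+v_\tau a_\tau k_\tau z\zeta\\&=\frac{mz}{\sigma}\Big[a_\tau\Big(\tfrac54(1-\zeta)+\tfrac14\zeta\ln\zeta\Big)-2v_\tau(1-\zeta)\Big]\\&\ge\frac{mz}{\sigma}(1-\zeta)(a_\tau-2v_\tau)\ \ge\ 0 .\end{aligned}$$
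The last line uses $\zeta\ln\zeta\ge\zeta-1$ and $v_\tau/a_\tau\le2u/m\le1/5$. Thus $w\ge0$, and summing over $V$ proves c).

d) Let $\bar f_\tau=\Phi_\tau/N$. Since $\chi_\tau'\le a_\tau$,
$$\tfrac12\partial_\tau\|f-\bar f\|_2^2=-\mathcal E(f)+\langle f-\bar f,\chi_\tau(f)-\chi_\tau(\bar f)\rangle\le(a_\tau-\lambda_2)\|f-\bar f\|_2^2 .$$
Hence $\|f_T-\varphi\|_2^2\le e^{-4}N\bar\rho(1-\bar\rho)$. Now use $\chi_T(z)\ge a_Tz(1-z)$ and
$$\sum_xf_T(x)(1-f_T(x))=N\varphi(1-\varphi)-\|f_T-\varphi\|_2^2 .\qquad\square$$

We record the consequence used below. Let $u\le m/10$, and let $U\in C^2([0,N])$ satisfy $U'\ge0$ and $U''\ge-\varepsilon U'$. Since $\varepsilon e^4\le\delta/2$, part a) shows that Lemma 3.2 applies to $U(\Phi)$. By c),
$$\mathcal AU(\Phi)\ge U'(\Phi)\big(D+\tfrac12\langle\nabla\Phi,\iota\rangle\big),\qquad D=\partial_\tau\Phi_\tau\big|_{\tau=T}-v_T\Phi . \tag{7}$$
By d), together with $\bar\rho\le\varphi$ and $v_T\le a_T/5$,
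$$D\ge a_T\Phi/4\quad\text{if }\Phi\le N/2,\qquad D\ge-2uN\quad\text{always}. \tag{8}$$

*Remark 3.1:* The function $\Phi$ counts satisfactory individuals after filling in the small gaps between them, at all scales. A mutation deep inside a satisfactory region therefore costs almost nothing: the loss rate $v_\tau$ decays with the scale. Filling gaps creates curvature, and the return probabilities determine how much. Condition (2) says that the bias $\delta$ can pay for this curvature.

### B. Retention and Convergence

*Theorem 3.1 (Retention):* Let $B$ have margin $\delta$, let $m$ be $\delta$-admissible, and let $u\le m/10$. Suppose that $n_0$ processors initially hold members of $B$. Then
$$P[X(t')\cap B=\emptyset\text{ for some }t'\le t]\le e^{-\varepsilon n_0}+3\varepsilon uNt\,e^{-\varepsilon N/2}. \tag{9}$$
If $\alpha>0$, then also
$$P[X(t)\cap B=\emptyset]\le e^{-\varepsilon(n_0+u\alpha Nt/4)}+\frac{12}{\alpha}e^{-\varepsilon N/2}. \tag{10}$$

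*Proof:* Let $F=e^{-\varepsilon\Phi}$. Since $\iota\ge u\alpha(\mathbf 1-\rho)$, Lemma 3.3b) gives $\langle\nabla\Phi,\iota\rangle\ge u\alpha(N-\Phi)$.

Apply (7) and (8) with $U(z)=-e^{-\varepsilon z}$. If $\Phi\le N/2$, then $\mathcal AF\le-\varepsilon u\alpha NF/4$. Otherwise $\mathcal AF\le2\varepsilon uNF$ and $F\le e^{-\varepsilon N/2}$. In both cases,
$$\mathcal AF\le-\frac{\varepsilon u\alpha N}{4}F+3\varepsilon uNe^{-\varepsilon N/2}. \tag{11}$$
Initially $F\le e^{-\varepsilon n_0}$, and $F=1$ when the population misses $B$. Dynkin's formula, stopped when $B$ is first missed, gives (9). Gronwall's inequality gives (10). □

Under noise, the presence of one good individual is of limited use, since it cannot be recognized reliably. The next theorem shows when most processors hold one.

*Theorem 3.2 (Stationary Error):* Let $B$ have margin $\delta$, let $m$ be $\delta$-admissible, and let $\alpha>0$. Every stationary distribution satisfies
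$$\mathrm{err}\le\frac{11u}{m}+\frac{13}{\alpha}e^{-\varepsilon N/4}.$$

*Proof:* We may assume $u\le m/10$, since otherwise the bound exceeds one. For $\tau\le T$, stationarity and Lemmas 3.2 and 3.3c) give
$$0=E[\mathcal A\Phi_\tau]\ge E[\partial_\tau\Phi_\tau]-v_\tau N .$$
Integrating over $\tau$ yields $E[\varphi-\bar\rho]\le2u/m$. Taking $\tau=T$ and using Lemma 3.3d) yields
$$E[\varphi(1-\varphi)]\le2u/m+e^{-4}\,\mathrm{err}.$$
By (11), $E[F]\le12\alpha^{-1}e^{-\varepsilon N/2}$, so $P[\varphi<1/4]\le12\alpha^{-1}e^{-\varepsilon N/4}$. Finally,
$$1-\bar\rho\le(\varphi-\bar\rho)+4\varphi(1-\varphi)+\mathbf 1\{\varphi<1/4\}.$$
Taking expectations gives $(1-4e^{-4})\,\mathrm{err}\le10u/m+12\alpha^{-1}e^{-\varepsilon N/4}$, which implies the claim. □

### C. Convergence Speed

The same function gives a running-time bound of the level-based type [4]. It does not require the evolution operator to reach the target in one step.

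*Theorem 3.3 (Convergence Speed):* Let $\Omega=B_0\supset B_1\supset\dots\supset B_\ell$ all have margin $\delta$. Suppose that $M_x(X,B_j)\ge\alpha_j>0$ whenever $X_x\in B_{j-1}\setminus B_j$. Let $m$ be $\delta$-admissible, let $u\le m/10$, and put
$$S=\frac{8\ell}{m}\Big(1+\frac{6m}{\lambda_2}\Big)^{5/4}\ln(1+\varepsilon N)+\frac{44}{\varepsilon uN}\sum_{j=1}^{\ell}\frac1{\alpha_j}.$$
Assume that $2(\ell+3\varepsilon uNS)\le e^{\varepsilon N/4}$. Then, from any population, the expected time until at least $N/110$ processors hold members of $B_\ell$ is at most $2S$.

*Proof:* Let $Z_j$ be $\Phi$ evaluated at the indicator vector for $B_j$. Then $N=Z_0\ge Z_1\ge\dots\ge Z_\ell$.

A round consists of phases $j=1,\dots,\ell$. Phase $j$ starts with $Z_{j-1}\ge N/2$. It succeeds when $Z_j\ge N/2$, and it fails, ending the round, when $Z_{j-1}<N/4$. During the phase, (7), (8), and Lemma 3.3b) give
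$$\mathcal AU(Z_j)\ge U'(Z_j)\Big(\frac{a_TZ_j}{4}+\frac{u\alpha_j}{2}(Z_{j-1}-Z_j)\Big).$$
Choose
$$U(z)=\frac8{a_T}\ln(1+\varepsilon z)+\frac{44}{\varepsilon u\alpha_jN}(1-e^{-\varepsilon z}).$$
If $\varepsilon Z_j\ge1$, the logarithmic term gives $\mathcal AU\ge1$. Otherwise $Z_j\le N/8$, because $\varepsilon N\ge8$, and the exponential term gives $\mathcal AU\ge1$. The expected duration of the phase is thus at most $S_j=U(N)$, and $\sum_jS_j\le S$.

Apply (11) and Dynkin's formula to $e^{-\varepsilon Z_{j-1}}$. The phase fails with probability at most $(1+3\varepsilon uNS_j)e^{-\varepsilon N/4}$. A round therefore succeeds with probability at least $1/2$, whatever its initial population. Restarting after each failure gives expected total time at most $2S$. On success, Lemma 3.3a) shows that at least $e^{-4}N/2\ge N/110$ processors hold members of $B_\ell$. □

### D. Converse Estimates

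*Theorem 3.4 (Nonconvergence):* Consider an extremal instance, with margin $\delta$ and return bound $\beta$, on any network.

a) If $uG^-(u)\ge4\delta$, then from any population
$$E[\bar\rho(t)]\le\tfrac43e^{-ut/2}+\tfrac83\beta .$$

b) If $sG^-(s)\ge4\delta$ for some $s>0$, then every stationary distribution has $\mathrm{err}\ge u/(3u+s)$.

c) If $\beta=0$, the expected time until $B$ is lost is at most
$$\frac1{2\delta u}\Big(\frac{1+\delta}{1-\delta}\Big)^N.$$

*Proof:* In an extremal instance,
$$\mathcal A\rho=-\mathcal L\rho+\delta\Gamma-u\rho+\iota . \tag{12}$$
Write $|\Gamma|=\sum_x\Gamma_x$. Half of this sum comes from $\{x:\rho_x=1\}$, so the total rate of flips caused by selection is $|\Gamma|$. For $\xi=\rho$ or $\xi=\mathbf 1-\rho$, expanding the quadratic form gives
$$\mathcal A\langle\xi,K_s\xi\rangle\ge2\langle K_s\xi,\mathcal A\xi\rangle+G^-(s)|\Gamma| . \tag{13}$$

a) Take $\xi=\rho$ and $s=u$. Since $\langle K_u\rho,(\mathcal L+u)\rho\rangle=|\rho|$, the right side of (13) is at least $-2|\rho|+G^-(u)|\Gamma|$. Put
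$$\Psi=|\rho|-\frac{\delta}{G^-(u)}\langle\rho,K_u\rho\rangle .$$
Then $\tfrac34|\rho|\le\Psi\le|\rho|$. The terms in $|\Gamma|$ cancel, leaving
$$\mathcal A\Psi\le-\Big(u-\frac{2\delta}{G^-(u)}\Big)|\rho|+u\beta N\le-\frac u2\Psi+u\beta N .$$
Gronwall's inequality proves a).

b) Take $\xi=\mathbf 1-\rho$. We have $0\le K_s\xi\le1/s$, $\langle K_s\xi,\mathcal L\xi\rangle\le|\xi|$, and $|\iota|\le u|\xi|$. Stationary expectations in (13) give
$$\Big(G^-(s)-\frac{2\delta}{s}\Big)E|\Gamma|\le2\Big(1+\frac us\Big)E|\xi| .$$
Hence $\delta E|\Gamma|\le(s+u)E|\xi|$. Summing (12) gives
$$uE|\rho|=\delta E|\Gamma|+E|\iota|\le(s+2u)E|\xi| .$$
That is, $u(1-\mathrm{err})\le(s+2u)\,\mathrm{err}$, which is b).

c) Put $\theta=(1-\delta)/(1+\delta)$. Selection leaves the expectation of $\theta^{|\rho|}$ unchanged; this is the classical gambler's-ruin martingale. While $\rho\ne\mathbf 0$,
$$\mathcal A\theta^{|\rho|}=u|\rho|(\theta^{-1}-1)\theta^{|\rho|}\ge2\delta u\,\theta^N .$$
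Since $0\le\theta^{|\rho|}\le1$, Dynkin's formula proves c). □

## IV. Examples and Applications

### A. Arbitrary Networks

*Corollary 4.1:* There are absolute constants $c,C>0$ such that $m=c\delta^2$ is $\delta$-admissible on every network with $\kappa\ge1$ and $\delta N\ge C$.

*Proof:* We have $R(1)\le2$. Use $p^*\le1$ for $\tau\le1$, and (3) with $s=1$ for $\tau\ge1$. This gives
$$mG^+(m)\le m+\frac1N+288\sqrt{\pi m}. \tag{14}$$
Condition (2) follows for small $c$ and large $C$. □

In particular, the corollary covers every connected graph with unit edge rates, whatever its degrees.

### B. Vertex-Transitive Networks

Consider a connected vertex-transitive simple graph of degree $d$, with $r_{xy}=1/d$ on its edges. Each processor then holds two tournaments per unit time on average. Such a graph has edge connectivity $d$ [18, Lemma 3.3.3], so $\kappa=1$. Also $G^+=G^-=G$, and
$$\Lambda(s):=sG(s)=\frac1N\sum_{i=1}^N\frac{s}{s+\lambda_i}.$$
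This function increases strictly from $1/N$ to $1$. Thus (1) has a unique root $u_*$ when $1/N<4\delta<1$.

*Theorem 4.1 (Error Threshold):* There are absolute constants $c,C>0$ with the following property. On every such network, if $\delta\le1/8$ and $\delta N\ge C$, then $c\delta^2\le u_*\le8\delta$ and the rate $cu_*$ is $\delta$-admissible. Moreover:

1) If $B$ has margin $\delta$ and $u\le cu_*/10$, a population contained in $B$ loses $B$ by time $t$ with probability at most $(1+\delta uNt)e^{-\delta N/220}$.
2) If $u\ge u_*$, every extremal instance with margin $\delta$ and $\beta=0$ satisfies $P[X(t)\cap B\ne\emptyset]\le\frac43Ne^{-ut/2}$.
3) If $B$ has margin $\delta$ and $\alpha>0$, then $\mathrm{err}\le Cu/u_*+13\alpha^{-1}e^{-\delta N/440}$.
4) Every extremal instance with margin $\delta$ has $\mathrm{err}\ge u/(3u+u_*)$.

*Proof:* The eigenvalues have mean one, so Jensen's inequality gives $\Lambda(s)\ge s/(s+1)$. Hence $u_*\le8\delta$. Inequality (14), evaluated at $u_*$, gives $u_*\ge c\delta^2$.

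Next, $u_*R(u_*)=4\delta+u_*\le12\delta$. Let $m=cu_*$, split the integral defining $G(m)$ at $1/u_*$, and apply (3) with $s=u_*$. Then
$$\begin{aligned}mR(m)&\le e\,mG(u_*)+\frac1N+144\sqrt\pi\,R(u_*)\sqrt{u_*m}+m\\&\le\big(4ec+1728\sqrt{\pi c}+8c\big)\delta+\frac1N .\end{aligned}$$
This is at most $10^{-7}\delta$ for small $c$ and large $C$. Assertions 1) and 3) now follow from Theorems 3.1 and 3.2. Since $\Lambda$ is increasing, 2) and 4) follow from Theorem 3.4. □

*Remark 4.1:* By Theorem 3.4c), the order $\delta N$ of the exponent in 1) is optimal. Assertions 3) and 4) also determine the error below the threshold. It has order $u/u_*$ in the worst case, apart from the exponentially small term.

*Example 4.1 (Standard Topologies):* On a ring in which each processor sees $k<N/2$ neighbors on either side, the eigenvalues are comparable to $\min\{1,(kj/N)^2\}$ for $-N/2<j\le N/2$. On a torus of fixed dimension $n$ with equal sides, $p_\tau(x,x)$ is comparable to $1/N+(1+\tau)^{-n/2}$. On hypercubes and complete graphs, $N^{-1}\sum_{i\ge2}\lambda_i^{-1}$ is bounded. These standard estimates give Table I.

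TABLE I
ORDERS OF MAGNITUDE FOR $s\le1$, $\delta\le1/8$, AND LARGE $\delta N$

| Network | $\Lambda(s)$ | Threshold $u_*$ |
|---|---|---|
| ring | $1/N+\sqrt s$ | $\delta^2$ |
| ring with radius $k$ | $1/N+s+\sqrt s/k$ | $\min\{\delta,k^2\delta^2\}$ |
| two-dimensional torus | $1/N+s\ln(2/s)$ | $\delta/\ln(1/\delta)$ |
| torus of fixed dimension at least three | $1/N+s$ | $\delta$ |
| hypercube or complete graph | $1/N+s$ | $\delta$ |

Thus a ring with radius of order $\delta^{-1/2}$ tolerates as much variation as global communication does, up to a constant factor.

### C. Genetic Algorithms

Let $\Omega=\{0,1\}^L$. Let mutation flip the bits in a random nonzero mask, where each nonzero mask has probability at least $\gamma2^{-L}$ for some $\gamma\in(0,1]$. One-bit mutation mixed with occasional uniform mutation is an example. The chain is then irreducible and converges to its unique stationary distribution. Let $\mathrm{ERR}$ be the supremum of its error over all comparison laws $\pi$ and all sets $B$ with margin $\delta$.

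*Theorem 4.2 (Population Size):* Let $\delta\le1/8$. With this mutation, on every network and for every $u>0$,
$$\mathrm{ERR}\ge1-2^{1-L}e^{5\delta N/\gamma}. \tag{15}$$
Under the hypotheses of Theorem 4.1, also
$$\frac{u}{3u+u_*}\le\mathrm{ERR}\le\frac{Cu}{u_*}+\frac{13\cdot2^L}{\gamma}e^{-\delta N/440}. \tag{16}$$

*Proof:* Since $\alpha\ge\gamma2^{-L}$, the upper bound follows from Theorem 4.1.

For the lower bounds, take $B=\{\omega^*\}$. Let $\omega^*$ beat every other string with probability $(1+\delta)/2$, and let all other comparisons be fair. This is a needle function under Gaussian noise of a suitable variance. The instance is extremal, which gives the lower bound in (16).

To prove (15), let $M$ be the mutation kernel, and let $h(\omega)$ be the expected number of mutation steps from $\omega$ to $\omega^*$. Then $h\le2^L/\gamma$, and $Mh-h=-1$ off $\omega^*$.

The uniform distribution is stationary for $M$. The mean return time is therefore $2^L$, and every commute time between distinct strings is at least $2^L$ [19, Ch. 2]. Hence $Mh(\omega^*)=2^L-1$. Translation invariance makes the two halves of a commute time equal, so $h\ge2^{L-1}$ off $\omega^*$.

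Put
$$b=\frac{2\delta}{1-\delta}\,2^{1-L},\qquad z=1+bh,\qquad Z=\prod_xz(X_x).$$
Then $z(\omega^*)=1$, and $z\ge(1+\delta)/(1-\delta)$ elsewhere. Also $1\le Z\le e^{5\delta N/\gamma}$.

Selection on a link $\{x,y\}$ joining $\omega^*$ to a string with $z$-value $q>1$ contributes
$$r_{xy}Z\,(q-1)\Big(1-\delta-\frac{1+\delta}{q}\Big)\ge0$$
to $\mathcal AZ$. A link joining two nonoptimal strings, whose $z$-values have ratio $q$, contributes $r_{xy}Z(q+q^{-1}-2)\ge0$. Adding the mutation terms gives
$$\mathcal AZ\ge ubZ\big((2^L-1)|\rho|-N\big).$$
In stationarity, therefore,
$$(2^L-1)E|\rho|\le(2^L-1)E[Z|\rho|]\le NE[Z]\le Ne^{5\delta N/\gamma}.$$
This proves (15). □

*Remark 4.2:* In the setting of (16), fix a target error $e_0\le1/4$. Then $\mathrm{ERR}\le e_0$ requires
$$u\le4e_0u_*,\qquad\delta N\ge\frac{\gamma\ln2}{5}(L-2),$$
and it is guaranteed by
$$u\le\frac{e_0u_*}{2C},\qquad\delta N\ge440\ln\frac{26\cdot2^L}{\gamma e_0}.$$
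For fixed $\gamma$ and $e_0$, the counterpart of the condition $N>L$ in [1] is thus $\delta N\gtrsim L$.

*Example 4.2 (A Structured Problem):* Structured problems need far fewer individuals. Let the fitness be the number of ones in a string of length $L\ge2$, observed with Gaussian noise of standard deviation $\eta\ge5$. The sets $B_j$ of strings with at least $j$ ones have a margin $\delta\le1/8$ of order $1/\eta$. One-bit mutation gives $\alpha_j=(L-j+1)/L$.

Use a ring with $N=\lceil C'\delta^{-1}\ln L\rceil$, where $C'$ is a large constant, and take $m=cu_*$ and $u=m/10$. Then $m/\lambda_2=O((\delta N)^2)$, so $uS$ is bounded by a polynomial in $L$ and $\delta N$. The hypothesis of Theorem 3.3 therefore holds. With $O(\eta\ln L)$ processors and no averaging of evaluations, a constant fraction of the ring holds the optimum after expected time $O(\eta^2L\ln^3L)$.

## V. Conclusion

We have determined, up to absolute constants, the worst-case error threshold of asynchronous noisy tournament selection on finite connected vertex-transitive networks, for $\delta\le1/8$ and large $\delta N$. The Laplacian spectrum fixes the permissible variation rate through (1). Once the rate is a sufficiently small multiple of this threshold, the retention exponent has order $\delta N$ on all these networks. For GAs with a uniform mutation component, the population size needed in the worst case has order $L/\delta$.

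Several questions remain open.

- The constants in the positive results are far too large for practical parameter setting. It would be useful to find the asymptotically exact threshold on general classes of networks.
- On inhomogeneous networks, $G^+$ and $G^-$ may differ greatly, so the sufficient condition and its converse need not match.
- The analysis assumes asynchronous updates and symmetric rates. Generational updates and directed communication are not covered.
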